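# What Do Sub-Goals Cost? Nearly Matching Bounds for Decision-Time LLM Guidance in Tabular RL

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2024) analyze value iteration regularized by a large language model (LLM), and argue that its sample complexity scales with the KL divergence $\kappa$ from an optimal policy to the LLM policy. Their practical algorithm works differently: it cuts the horizon $H$ into sub-problems of length $N$ and combines the LLM with a value estimate inside each one. We determine the cost of this simplification in tabular MDPs with $S\ge12$ states, $A\ge4$ actions, $H/N\ge32$ and $\kappa\le1$. Consider agents that train without the LLM and carry no memory between sub-problems. For sufficiently small $\epsilon$, the number of episodes they need to be $\epsilon$-optimal is

$$\widetilde\Theta\Big(\frac{H^3SA}{\epsilon^2}\,\min\Big\{1,\ \kappa\,\frac{H^2}{N^2}\Big\}\Big).$$

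The lower bound holds even with exact $N$-step lookahead and exact Monte-Carlo values of the LLM policy. The decomposition thus multiplies the divergence by the square of the number of sub-problems. In the same range, carrying one number between sub-problems reduces the cost to $\widetilde O(H^3SA\kappa/\epsilon^2)$. Up to logarithms, full access to the LLM during training cannot improve on that rate.

## 1 Introduction

An LLM often proposes sensible actions in an environment it has never seen, and reinforcement learning (RL) can use feedback to correct the remaining errors. Zhang et al. (2024) combine the two in two ways. Their algorithm $\mathtt{LINVIT}$ puts a KL penalty toward the LLM policy into every Bellman backup. Their analysis leads to a bound of $\widetilde O(H^6SA^4\kappa/\epsilon^2)$ episodes. (The factor $\kappa$ appears in their discussion and proof, although their theorem statement omits it.)

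Their experiments use a cheaper algorithm, $\mathtt{SLINVIT}$. It takes an unregularized value estimate, searches $N$ steps ahead with a bonus for actions that the LLM likes, moves to the best sub-goal, and starts afresh. This design is attractive because one value estimate can serve any LLM. The analysis of $\mathtt{LINVIT}$ does not cover it, which leads to our question:

> *How much of the sample saving survives if the LLM is consulted only at decision time, one sub-problem after another?*

We answer it for all *$N$-local* agents. Such an agent may learn anything it likes from episodes collected without the LLM. At test time it sees the true dynamics and the LLM policy $N$ steps ahead, together with exact Monte-Carlo values. It forgets the test trajectory whenever a sub-problem ends. Our bounds are summarized below, for $S\ge12$, $A\ge4$, $H/N\ge32$, $\kappa\le1$ and $\epsilon\le c\kappa/(HS\log A)$.

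| Use of the LLM | Episodes, up to logarithms | Bounds proved |
|---|---|---|
| $N$-local | $H^3SA\min\{1,\kappa H^2/N^2\}/\epsilon^2$ | lower and upper |
| Test time only, one number remembered | $H^3SA\kappa/\epsilon^2$ | upper |
| Whole LLM policy known from the start | $H^3SA\kappa/\epsilon^2$ | lower and upper |

The main result is the lower bound in the first row. In the worst case, an LLM with divergence as small as $(N/H)^2$ saves a local agent only logarithmic factors over the prior-free rate $H^3SA/\epsilon^2$.

The proof uses the fact that the divergence is measured only along optimal trajectories. Away from them, the LLM can repeat a costly suggestion in every sub-problem. A local agent that protects itself against this must also refuse some good suggestions. Those refusals push a larger share of episodes off the optimal trajectories, where the same dilemma returns. We construct instances in which this cascade continues for logarithmically many stages.

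## 2 Background

**Reinforcement Learning.** An MDP has $S$ states, $A$ actions, horizon $H\ge2$, a fixed initial state $s_1$, known rewards $r_h(s,a)\in[0,1]$ and unknown transitions $P_h$. We write $P_hf(s,a)=\sum_{s'}P_h(s'\mid s,a)f(s')$. Let $V_h^*,Q_h^*$ be the optimal values and let $g_h(s,a)=V_h^*(s)-Q_h^*(s,a)$. The *loss* of a possibly history-dependent policy is

$$V_1^*(s_1)-\mathbb E\sum_{h}r_h(s_h,a_h)=\mathbb E\sum_h g_h(s_h,a_h).$$

An agent plays $T$ training episodes and then one test episode. It is *$\epsilon$-optimal* if its test loss, averaged over training, is at most $\epsilon$. Throughout, $c>0$ denotes a sufficiently small absolute constant.

**Decision-Making with LLMs.** As in the theory of Zhang et al., the LLM is a Markov policy $\pi^{\rm LLM}$. For $\kappa\in(0,1]$, an MDP and an LLM form a *$\kappa$-close instance* if some Markov policy $\pi^*$ of zero loss satisfies

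$${\rm KL}(\pi^*\Vert\pi^{\rm LLM}):=\mathbb E_{\pi^*}\sum_h{\rm KL}\big(\pi_h^*(\cdot\mid s_h)\,\Vert\,\pi_h^{\rm LLM}(\cdot\mid s_h)\big)\le\kappa .$$

Agents know $\kappa$. A *standard agent*, such as $\mathtt{LINVIT}$, knows all of $\pi^{\rm LLM}$, has unlimited memory, and learns about $P$ by playing episodes.

**Sub-Problems.** Let $N$ divide $H$, and split the steps into $R=H/N$ consecutive *blocks* of length $N$. The *view* at $(h,s)$ contains the following for each $(h',s')$ reachable from $(h,s)$:

- if $h\le h'<h+N$, the true transitions $P_{h'}(\cdot\mid s',\cdot)$ and the distribution $\pi^{\rm LLM}_{h'}(\cdot\mid s')$;
- if $h\le h'\le h+N$, the law of the return of $\pi^{\rm LLM}$ started at $(h',s')$.

**Definition 2.1 (Local agent).** An agent is *$N$-local* if its training uses neither the LLM nor any view, and each test action is a function of the training record, a random seed, the step index, and the states, actions and views seen so far in the current block.

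This covers $\mathtt{SLINVIT}$ with any search breadth and bonus. Its value estimate may be a Monte-Carlo average of any number of LLM rollouts, or any function of the known rewards and the training episodes. Replanning at every step is also covered, and test-time simulator calls are free. A hand-written estimator that encodes the unknown dynamics is not covered.

## 3 Using the Language Model under a Budget

This section gives the algorithm behind our upper bounds.

**Motivation.** A single LLM proposal that looks slightly suboptimal may be correct, since the learned model is noisy. Along an optimal trajectory, however, the *sum* of the estimated gaps is no larger in expectation than the estimation error. We therefore follow the LLM while this sum stays within a budget $\lambda$.

**Algorithm 1** ($\mathtt{BUDGET}$). Inputs: $T$, $\delta$, budget $\lambda$, block length $N$.

1. For $t=1,\dots,T$, play one episode greedily with respect to $W^t$ in (1).
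2. Compute the estimated gaps $\hat g$ in (2).
3. At each step $h$ of the test episode:
   - If a block begins, set $C=0$.
   - Draw a proposal $a\sim\pi_h^{\rm LLM}(\cdot\mid s_h)$.
   - If $C+\hat g_h(s_h,a)\le\lambda$, play $a$ and add $\hat g_h(s_h,a)$ to $C$. Otherwise refuse $a$ and play an action of estimated gap zero.

**Exploration.** Let $n_h^t(s,a)$ and $\hat P_h^t$ be the visit counts and empirical transitions from the first $t-1$ episodes. Unvisited pairs get the uniform distribution. Put $L=\log(8HS^2AT/\delta)$ and $\beta=4H^2SL$. With $W^t_{H+1}=0$, define

$$W_h^t(s,a)=\min\Big\{H,\ \frac{3\beta}{n_h^t(s,a)+1}+\Big(1+\frac2H\Big)\hat P_h^tW_{h+1}^t(s,a)\Big\},\qquad W_h^t(s)=\max_aW_h^t(s,a).\tag{1}$$

Up to constants, this is the sampling rule of RF-Express (Ménard et al., 2021).

**Estimated Gaps.** Let $n_h$ and $\hat P_h$ be the counts and empirical transitions from all $T$ episodes. With $\hat V_{H+1}=0$, define

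$$\hat Q_h=r_h+\hat P_h\hat V_{h+1},\qquad \hat V_h(s)=\max_a\hat Q_h(s,a),\qquad \hat g_h(s,a)=\hat V_h(s)-\hat Q_h(s,a).\tag{2}$$

Algorithm 1 is $N$-local, and uses nothing from its view except one LLM sample per step. With $N=H$, the counter $C$ is never reset during the episode.

## 4 Hard Instances

We now describe the instances for the lower bound. They are goal-reaching tasks, like the benchmarks of Zhang et al.

### 4.1 Parameters

Assume $S\ge12$, $A\ge4$ and $R\ge32$. Let $J\ge1$ be the largest integer with $2^J\le\min\{R,2/\sqrt\kappa\}$, and set

$$m=\Big\lfloor\frac{R}{2(J+2)}\Big\rfloor-1,\quad K=\Big\lfloor\frac{S-3}9\Big\rfloor,\quad p_j=\frac{4^j\kappa}8,\quad \gamma_j=2^{-j}\gamma_0,\quad \Delta_j=8\gamma_j .$$

Since $J+2\le R/4$, we have $m\ge\max\{1,R/(6(J+2))\}$. Also $\sum_{j=0}^Jp_j\le2/3$. The free parameter $\gamma_0>0$ will satisfy

$$36\,m\,2^J\gamma_0\le1.\tag{3}$$

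The episode begins with *stages* $0,\dots,J+1$, which fit in the first $\lfloor H/2\rfloor$ steps. Each stage consists of $m$ *flip blocks* followed by one *entry block*.

### 4.2 Environment

There are three global states: *start*, *win* and *lose*. The last two are absorbing. The only reward is $1$ in *win* at steps $h>\lfloor H/2\rfloor$, so winning is worth $B=\lceil H/2\rceil$.

There are also $K$ *copies* of a nine-state gadget. Each has an entry state, four *track* states $(x,y)\in\{0,1\}^2$, and four *bandit* states indexed by $\{0,1\}^2$. We call $x$ the frozen bit and $y$ the free bit. Any further states are unreachable, and spare actions duplicate listed ones. The state changes only through the following rules, where $0\le j\le J$.

1. **Release.** At the last step before the entry block of stage $j$, *start* moves to the entry state of a uniformly random copy with probability $p_j/(1-\sum_{k<j}p_k)$. Release in stage $j$ therefore has probability $p_j$.
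2. **Entry.** At the first step of that entry block, an agent in the entry state chooses a track state.
3. **Flip.** If $j\ge1$, then at the first step of each flip block of stage $j$, an agent on the track may *stay*, *quit* or *flip*. Quitting leads to *lose*. Flipping leads to *lose* with probability $\gamma_j$, and otherwise from $(x,y)$ to $(x,1-y)$.
4. **Checkpoint $j$.** At the end of stage $j$, track state $(x,y)$ moves to bandit $(x,y)$ with probability $1/2$. Otherwise it moves to track state $(y,x)$, or to *lose* if $j=J$. When $N=1$, entry and checkpoint are composed into one transition.
5. **Bandit.** At each step of stage $j+1$, an agent in a bandit state may wait, quit, or take one of $A-2$ other actions. Each of these $D=(A-2)(m+1)N$ step-action pairs is an *arm*. An ordinary arm leads to *win* or *lose* with probability $1/2$ each. Waiting at the last step of the stage leads to *lose*.

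Each copy has its own independent uniform hidden variables: bits $\theta_{-1},\dots,\theta_J$, block indices $i_1,\dots,i_J\in\{1,\dots,m\}$, and arms $u_0,\dots,u_J$. The *target* at checkpoint $j$ is $z_j=(\theta_{j-1},\theta_j)$. In stage $j+1$, arm $u_j$ of bandit $z_j$ is *good*: it wins with probability $1/2+\Delta_j$. The good arms are the only part of the MDP that depends on the hidden variables.

To pass from $z_{j-1}$ to $z_j$, the agent must change the free bit from $\theta_{j-2}$ to $\theta_j$ during stage $j$. If it fails, the wrong bit is frozen throughout stage $j+1$.

### 4.3 LLM Policy

**At entry**, the LLM chooses uniformly in stage $0$, and chooses $z_j$ in stage $j\ge1$.

**On the track**, in flip block $i$ of stage $j$ at state $(x,y)$, it gives one of two pieces of advice. It advises FLIP if

$$x\ne\theta_{j-1},\qquad\text{or}\qquad x=\theta_{j-1},\ \ i=i_j,\ \ y=\theta_{j-2}\ne\theta_j,$$

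and STAY otherwise. FLIP is the point mass on *flip*. STAY puts mass $1-\gamma_j$ on *stay* and $\gamma_j$ on *quit*.

**In bandit $z_j$** during stage $j+1$, it waits until the step of $u_j$. It then pulls $u_j$ with probability $1/(1+2\Delta_j)$ and quits otherwise. At later steps, and in the other bandits, it pulls the first available arm. Wherever actions have no effect, it plays a fixed action.

When the frozen bit is right, the LLM asks for at most one flip, and that flip is needed. When the frozen bit is wrong, it asks for a useless flip in every block. The two kinds of request look identical within a block. The small quitting probabilities make the Monte-Carlo values identical as well.

## 5 Theory

We state the lower bound first.

**Theorem 5.1.** *Let $S\ge12$, $A\ge4$, $H/N\ge32$, $\kappa\in(0,1]$ and $0<\epsilon\le c\kappa N$. If an $N$-local agent is $\epsilon$-optimal on every $\kappa$-close instance, then*

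$$T\ \ge\ \frac{c\,H^3SA}{\epsilon^2\log^4(H/N)}\,\min\Big\{1,\ \kappa\frac{H^2}{N^2}\Big\}.$$

*This remains true if training may query $\pi_h^{\rm LLM}(\cdot\mid s)$ at up to $S/5120$ adaptively chosen pairs $(h,s)$.*

*Proof.* The argument is in Appendix A. ∎

The bound is information-theoretic, so a better learned critic, a wider search or more rollouts cannot avoid it. For the upper bound, put

$$\rho=\frac{20e^3HSAL}{T},\qquad \alpha=8H\sqrt{L\rho}=O\Big(L\sqrt{\frac{H^3SA}{T}}\Big),\qquad \eta=6H\beta\rho=O\Big(\frac{H^4S^2AL^2}{T}\Big).$$

**Theorem 5.2.** *Fix an MDP and $\delta\in(0,1)$. With probability at least $1-\delta$ over training, the following holds for every $\kappa\in(0,1]$, every LLM that makes the instance $\kappa$-close, and every $N$ dividing $H$. With $\lambda=\alpha/\sqrt\kappa+\eta/\kappa$, Algorithm 1 has loss at most*

$$190\,\frac HN\,\big(\alpha\sqrt\kappa+\eta\big).$$

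*With $\lambda=0$, it has loss at most $2(\alpha+\eta)$.*

*Proof.* The argument is in Appendix B. ∎

As a benchmark, we record a routine adaptation of the lower bound of Domingues et al. (2021).

**Proposition 5.3.** *Let $S\ge12$, $A\ge4$, $H\ge4$, $\kappa\in(0,1]$ and $0<\epsilon\le c\kappa H/\log(AH)$. A standard agent that is $\epsilon$-optimal on every $\kappa$-close instance needs $T\ge cH^3SA\kappa/(\epsilon^2\log(AH))$.*

*Proof.* The argument is in Appendix C. ∎

**Corollary 5.4.** *Let $S\ge12$, $A\ge4$, $H/N\ge32$, $\kappa\in(0,1]$ and $0<\epsilon\le c\kappa/(HS\log A)$. Up to logarithmic factors, the minimax number of episodes on $\kappa$-close instances is*

$$\frac{H^3SA}{\epsilon^2}\min\Big\{1,\kappa\frac{H^2}{N^2}\Big\}\ \text{ for $N$-local agents},\qquad \frac{H^3SA}{\epsilon^2}\,\kappa\ \text{ for standard agents}.$$

*Algorithm 1 with a single block attains the second rate without using the LLM in training.*

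*Proof.* The lower bounds are Theorem 5.1 and Proposition 5.3. Apply Theorem 5.2 with $\delta=\epsilon/(2H)$. With $R$ blocks, its first bound is at most $\epsilon/2$ for some

$$T=\widetilde O\big(R^2\kappa H^3SA/\epsilon^2+RH^4S^2A/\epsilon\big).$$

Its second bound is at most $\epsilon/2$ for some $T=\widetilde O(H^3SA/\epsilon^2+H^4S^2A/\epsilon)$. In both cases the first term dominates when $\epsilon\le\kappa/(HS)$. For local agents take the better choice of $\lambda$. For standard agents take $R=1$. ∎

Two conclusions follow in this range. First, the optimal worst-case saving does not require the LLM to guide exploration or to enter the Bellman backups. Second, the whole difference between the two rates can be produced by one line of Algorithm 1, the reset of $C$.

## 6 Related Work

**Reinforcement Learning with a Policy Prior.** The instance class and the two algorithms behind our question are due to Zhang et al. (2024). Tiapkin et al. (2024) solve the regularized problem with coefficient $\lambda$ in $\widetilde O(H^5S^2A/(\lambda\epsilon))$ episodes. They observe that this applies to any KL-close prior, which gives $\widetilde O(H^5S^2A\kappa/\epsilon^2)$. Liu (2026) obtains sharp rates for the regularized objective in discounted MDPs with a generative model. Xie et al. (2021) prove lower bounds for reference policies of bounded concentrability. All these works let the learner use the prior during training. We know of no earlier lower bound for agents that use it one sub-problem at a time.

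**Decision-Making with Lookahead and Advice.** Ahn et al. (2022) and Nakamoto et al. (2024) combine separately trained value functions with a pretrained policy at decision time. Acting greedily on a given inaccurate value function can multiply its error by the horizon (Singh and Yee, 1994), and lookahead reduces this factor (Efroni et al., 2020). Those results do not imply Theorem 5.1, because our agent chooses its own estimator and can always attain the prior-free rate. Golowich and Moitra (2022) and Li et al. (2023) study untrusted value predictions, and the latter adjust their trust using observed temporal-difference errors. Running budgets also appear in conservative bandits (Wu et al., 2016).

**Techniques.** The exploration rule and the idea behind Lemma D.1 come from Ménard et al. (2021). The total-variance and $(1+1/H)$ arguments follow Azar et al. (2017). The tail estimate in Appendix B is a version of the Garsia–Neveu argument (Neveu, 1975). The bandit with a waiting action is from Domingues et al. (2021), and the repeated useless flips resemble the classical money pump (Davidson et al., 1955). To our knowledge, the cascade and the masking of Monte-Carlo values are new.

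## 7 Conclusion

We studied tabular agents that train without the LLM and forget the trajectory between sub-problems. In the range of Corollary 5.4, they behave as though the divergence $\kappa$ were $\min\{1,\kappa(H/N)^2\}$, up to logarithms. A running total of estimated gaps removes this penalty. These are worst-case statements and do not predict performance on a particular benchmark. We have not determined the exact logarithmic factors, or whether the lower-order term $\eta$ is needed for larger $\epsilon$.

## A Proof of Theorem 5.1

Draw an instance from Section 4. The first lemma reduces a local agent to a finite object.

**Lemma A.1.** *At an entry or flip decision, the view is a function of the step, the state and the LLM's distribution there. This function does not depend on the hidden variables.*

The proof is in §D.1. These decisions occur at the first step of a block. Hence the training record and the seed determine, for each copy, a *table* that assigns an action to every decision point and every possible piece of advice.

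We replace *quit* by *stay* in the table and let the agent play optimally in the bandits. Both changes can only lower its loss.

Fix a copy and a release stage $k$. The table and the hidden variables determine the *route* that the agent follows as long as it remains on the track. On this route, let $M_j$ be the indicator of missing $z_j$ at checkpoint $j\ge k$, and let $F_j\le m$ be the number of flips in stage $j>k$.

The *reference policy* enters at $z_k$, flips on the advice FLIP, stays on the advice STAY, and pulls the good arm. Its route has $M_j=0$ and $F_j^*=\mathbf 1\{\theta_{j-2}\ne\theta_j\}$ flips. Let $d_k$ be its winning probability minus the agent's, given release into this copy in stage $k$.

**Lemma A.2.** *Every route satisfies*

$$d_k\ \ge\ \sum_{j=k}^J4^{k-j}\gamma_jM_j+\frac1{16}\sum_{j=k}^{J-1}4^{k-j}\gamma_{j+1}M_jF_{j+1}.\tag{4}$$

*The reference policy is optimal, and the instance is $\kappa$-close.*

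The proof is in §D.2. It follows that the agent's loss is at least $B$ times the average over copies of

$$\ell=\sum_{k=0}^Jp_kd_k\ \ge0.$$

Put $\bar m=\min\{m,2^J\}$ and $\ell_0=p_0\gamma_0\bar m/512$. The central step is the following.

**Lemma A.3 (Cascade).** *For every fixed table, $\ell\ge\ell_0$ with probability at least $1/64$ over the hidden variables of the copy.*

The proof is in §D.3. It remains to show that the table is nearly independent of these variables.

Fix a copy. Let $\mathbb P$ be the joint law of all hidden variables, the seed and the training record. Let $\mathbb Q$ be the corresponding law when this copy's good arms are made ordinary during training. Under $\mathbb Q$, the seed and record are independent of the copy's hidden variables. Lemma A.3 therefore gives $\mathbb Q(\ell\ge\ell_0)\ge1/64$.

Under any policy, an episode enters a bandit of this copy at checkpoint $j$ with probability at most $\sum_{k\le j}p_k/(2K)\le p_j/K$. Since $u_j$ is uniform and independent of the record under $\mathbb Q$, its expected number of pulls is at most $Tp_j/(KD)$.

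By (3), $\Delta_j\le1/4$, so ${\rm KL}({\rm Ber}(\tfrac12)\Vert{\rm Ber}(\tfrac12+\Delta_j))\le4\Delta_j^2$. The chain rule gives

$${\rm KL}(\mathbb Q\Vert\mathbb P)\le\sum_{j=0}^J\frac{4Tp_j\Delta_j^2}{KD}=\frac{256(J+1)Tp_0\gamma_0^2}{KD}.\tag{5}$$

If the right side is at most $2^{-13}$, Pinsker's inequality yields $\mathbb P(\ell\ge\ell_0)\ge1/128$.

Now allow $q\le S/5120\le K/256$ training queries to the LLM. Apply the preceding argument to a modified agent that receives fixed dummy answers for states in the chosen copy. The two agents produce the same table unless the real one queries that copy. Thus

$$\mathbb P(\ell\ge\ell_0)\ge1/128-\mathbb P(\text{the copy is queried}).$$

The average of the right side over copies is at least $1/128-q/K\ge1/256$. With or without queries, the expected loss is then at least $B\ell_0/256=2^{-17}Bp_0\gamma_0\bar m$.

Choose $\gamma_0=2^{18}\epsilon/(Bp_0\bar m)$, which makes this bound $2\epsilon$. Since $m2^J/\bar m\le R$ and $Bp_0\ge H\kappa/16$, condition (3) holds for $\epsilon\le2^{-28}\kappa N$. For an $\epsilon$-optimal agent, the right side of (5) must therefore exceed $2^{-13}$, so

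$$T\ge\frac{c\,KDB^2p_0\bar m^2}{(J+1)\epsilon^2}.$$

Finally, substitute

$$K\ge\frac S{20},\qquad D\ge\frac{AH}{12(J+2)},\qquad B\ge\frac H2,\qquad \bar m\ge\min\Big\{\frac R{6(J+2)},\frac1{\sqrt\kappa}\Big\},\qquad J\le\log_2R .$$

This proves the theorem. ∎

## B Proof of Theorem 5.2

A *stopping time* is a random step $\tau\in\{1,\dots,H+1\}$ such that the event $\tau=h$ is determined by the history through $s_h$ and the player's random draws through step $h$.

**Lemma B.1.** *With probability at least $1-\delta$ over training, every history-dependent policy and every stopping time $\tau$ satisfy*

$$\Big|\,\mathbb E\sum_{h\ge\tau}(\hat g_h-g_h)(s_h,a_h)\Big|\le2\alpha\sqrt{\mathbb P(\tau\le H)}+2\eta .$$

The proof is in §D.4. Fix a training record for which the conclusion holds. If $\lambda=0$, every action played has $\hat g=0$, and taking $\tau=1$ gives the second claim. We prove the first claim in three steps.

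**The LLM rarely errs.** Let $\mathcal O$ be the event that all actions in the episode have $g=0$. It has probability one under $\pi^*$. The divergence between two policies equals the divergence between their trajectory laws. Data processing therefore gives

$$\mathbb P_{\pi^{\rm LLM}}(\mathcal O)\ge e^{-\kappa}\ge1-\kappa.\tag{6}$$

**Optimal play rarely exhausts the budget.** Let $\pi^\circ$ draw an LLM proposal, play it if its true gap is zero, and otherwise play an action of true gap zero. Under $\pi^\circ$, put $G=\sum_h\hat g_h(s_h,a_h)$ and $q(x)=\mathbb P(G>x)$ for $x>0$.

Let $\tau$ be the first step at which the partial sum of $G$, including that step, exceeds $x$. Set $\tau=H+1$ if there is none. Then $(G-x)_+\le\sum_{h\ge\tau}\hat g_h$. All true gaps vanish under $\pi^\circ$, so Lemma B.1 gives

$$x\,q(2x)\le\mathbb E(G-x)_+\le2\alpha\sqrt{q(x)}+2\eta .$$

Let $\phi(x)=\alpha^2/x^2+\eta/x$ and $\Gamma=\sup_{x>0}q(x)/\phi(x)$. This supremum is finite because $G$ is bounded. The last display implies

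$$q(2x)\le2(\sqrt\Gamma+1)\phi(x)\le8(\sqrt\Gamma+1)\phi(2x).$$

Hence $\Gamma\le8\sqrt\Gamma+8$, so $\Gamma\le81$. Since $\phi(\lambda)\le2\kappa$, we obtain $q(\lambda)\le162\kappa$.

**Coupling.** Run Algorithm 1, $\pi^\circ$ and $\pi^{\rm LLM}$ with common randomness. Let $\nu$ be the first step at which the algorithm's proposal is refused or has positive true gap, and let $\nu=H+1$ if there is none. The three runs agree through the proposal at step $\nu$.

If that proposal has positive gap, the LLM's run violates $\mathcal O$. If it has zero gap and is refused, then $G>\lambda$ in the run of $\pi^\circ$. By (6), $\mathbb P(\nu\le H)\le163\kappa$.

Before step $\nu$ the algorithm incurs no true gap. Its estimated gaps sum to at most $\lambda$ in each of the $R$ blocks. By Lemma B.1, its loss is

$$\mathbb E\sum_{h\ge\nu}g_h\le163\kappa R\lambda+2\alpha\sqrt{163\kappa}+2\eta\le190R(\alpha\sqrt\kappa+\eta).\qquad∎$$

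## C Proof of Proposition 5.3

Use the global states and rewards of Section 4.2, with $K=S-3$ bandit states and no tracks. Put $p=\kappa/\log(AH)$. At step $1$, the agent moves to each bandit with probability $p/K$, and to *lose* otherwise.

Each bandit runs during steps $2,\dots,\lfloor H/2\rfloor$, so it has $D=(A-2)(\lfloor H/2\rfloor-1)\ge2$ arms. In each bandit, one independent uniform arm wins with probability $1/2+\Delta$, where $\Delta=8\epsilon/(Bp)\le1/4$. The LLM pulls a uniform arm: with $k$ steps left, it waits with probability $1-1/k$ and otherwise picks uniformly among the current arms. The divergence is $p\log D\le\kappa$.

Fix a bandit and make its good arm ordinary during training. The agent's test choice in that bandit is then independent of the good arm, and misses it with probability at least $1/2$. As in (5), the divergence from this law to the true one is at most $4Tp\Delta^2/(KD)$.

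If this is at most $1/8$, Pinsker's inequality shows that the agent misses with probability at least $1/4$ under the true law. Summing over bandits, its loss is at least $Bp\Delta/4=2\epsilon$. Therefore $T>KD/(32p\Delta^2)=KDB^2p/(2048\epsilon^2)$, which gives the claim. ∎

## D Proof of Auxiliary Lemmas

### D.1 Proof of Lemma A.1

From any bandit state at the first step of a stage, the LLM wins with probability exactly $1/2$. In the target bandit this holds because $(1/2+\Delta_j)/(1+2\Delta_j)=1/2$.

At a flip decision in stage $j$, the LLM moves to *lose* with probability $\gamma_j$ under either advice, and otherwise remains on the track. By backward induction, its winning probability from a track or entry state depends only on the step and on which of these two types the state has. Its return lies in $\{0,B\}$, so the same is true of the law of the return.

Now consider a decision at step $h$. Before step $h+N$, no bandit and no other decision point is reachable. At step $h+N$, only track states, *lose*, and bandits at the first step of a stage are reachable. Hence the only item in the view that depends on the hidden variables is the LLM's current distribution. ∎

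### D.2 Proof of Lemma A.2

Let $v_j$ be the winning probability of the route, given that it reaches checkpoint $j$ on the track. Then

$$v_j=\tfrac14+\tfrac12\Delta_j(1-M_j)+\tfrac12(1-\gamma_{j+1})^{F_{j+1}}v_{j+1},$$

where the last term is absent for $j=J$. The reference values $v_j^*\in[1/4,1]$ obey the same recursion. Define

$$w_k=1,\qquad w_j=\tfrac12(1-\gamma_j)^{F_j}w_{j-1},\qquad \psi_j=\big((1-\gamma_j)^{F_j^*}-(1-\gamma_j)^{F_j}\big)v_j^*\qquad(j>k).$$

Subtracting the recursions and unrolling gives

$$d_k=\sum_{j\ge k}4w_j\gamma_jM_j+\tfrac12\sum_{j>k}w_{j-1}\psi_j .\tag{7}$$

By (3), $\gamma_jF_j\le1/2$, so $1/2\le(1-\gamma_j)^{F_j}\le1-\gamma_jF_j/2$. This yields $w_j\ge w_{j-1}/4$ and $\psi_j\ge\gamma_jF_j/8-\gamma_j$. If $M_{j-1}=M_j=0$, then $F_j\ge F_j^*$ and so $\psi_j\ge0$. In all cases,

$$\psi_j\ge\gamma_j\big(M_{j-1}F_j/8-M_{j-1}-M_j\big).$$

Insert this into (7). Apart from the terms containing a factor $F_{j+1}$, the coefficient of $M_j$ is at least $w_j\gamma_j(4-2-\tfrac14)\ge w_j\gamma_j$. Since $w_j\ge4^{k-j}$, we obtain (4).

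The argument applies to the route of any deterministic policy that does not quit. The right side of (4) is nonnegative, so the reference policy is optimal.

Its divergence from the LLM has three sources:

- Entry in stage $0$ contributes $p_0\log4$.
- In the flip blocks of stage $j$, it is on the track with probability at most $p_j$. Each of the $m$ decisions contributes at most $-\log(1-\gamma_j)\le2\gamma_j$.
- It enters a bandit at checkpoint $j$ with probability at most $p_j$. The pull contributes $\log(1+2\Delta_j)\le16\gamma_j$.

By (3), the total is at most

$$p_0\log4+18m\sum_{j=0}^Jp_j\gamma_j\le p_0\log4+36m2^Jp_0\gamma_0\le3p_0\le\kappa.\qquad∎$$

### D.3 Proof of Lemma A.3

Fix $1\le j\le J$ and a bit $x$. Call a flip block of stage $j$ *obedient at $x$* if the table flips on the advice FLIP at both $(x,0)$ and $(x,1)$. Call $(j,x)$ *open* if at least $m/2$ blocks are obedient at $x$, and *guarded* otherwise.

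If $(j,x)$ is open, a route with frozen bit $x\ne\theta_{j-1}$ in stage $j$ has $F_j\ge m/2$. Guarding has a different cost.

**Claim.** *If $(j,x)$ is guarded, then with probability at least $1/32$, the route released in stage $j-1$ reaches checkpoint $j$ with free bit different from $\theta_j$.*

*Proof.* Condition on $\theta_{j-1}=x$. We show that the conditional error probability is at least $1/16$. The route's state at the start of stage $j$ is now a function of $a=\theta_{j-2}$, and $(a,\theta_j,i_j)$ is uniform.

Suppose first that, for some value of $a$, the frozen bit differs from $x$. Given that value, the advice is always FLIP, so the final free bit is independent of $\theta_j$. The error probability is at least $1/4$.

We may therefore assume that the frozen bit is $x$ for both values of $a$. Let $Y_i^a$ be the free bit before flip block $i$ when all advice in the stage is STAY, and let $Y_{m+1}^a$ be the final free bit. This is the actual route when $\theta_j=a$. If $Y_{m+1}^a\ne a$ for some $a$, the error probability is again at least $1/4$.

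It remains to treat the case $Y_{m+1}^a=a$ for both $a$. The sequences $Y^0$ and $Y^1$ evolve by the same maps and end at different points, so they never meet. Call block $i$ *sound* if, for both $a$, the route ends correctly when $\theta_j=1-a$ and $i_j=i$.

In a sound block the route must pass from $Y^a$ to $Y^{1-a}$. This requires it to receive the advice FLIP, so $Y_i^a=a$. It also requires the table's actions at $(x,a)$ under the two pieces of advice to differ.

Suppose that block $i$ is sound, and that either $i=m$ or block $i+1$ is sound. Then $Y_i^a=Y_{i+1}^a=a$ for both $a$. The table thus stays on STAY, and hence flips on FLIP, so block $i$ is obedient at $x$.

Consequently, each non-obedient block is unsound or directly precedes an unsound block. More than $m/2$ blocks are non-obedient, so more than $m/4$ are unsound. Given that block $i_j$ is unsound, at least one of the four values of $(a,\theta_j)$ produces an error. The error probability is at least $1/16$, proving the claim.

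We now move through the stages. Let $x_1$ be the free bit of the table's entry choice in stage $0$. The advice there is uninformative, so $x_1\ne\theta_0$ with probability $1/2$. If $(1,x_1)$ is open, then on this event the route released in stage $0$ has $M_0=1$ and $F_1\ge m/2$. By (4),

$$\ell\ge p_0\gamma_1m/32\ge\ell_0 .$$

Next suppose that $(j,x_j)$ is guarded and $j<J$. By the claim, there is a fixed bit $x_{j+1}$ such that, with probability at least $1/64$, the route released in stage $j-1$ has free bit $x_{j+1}\ne\theta_j$ at checkpoint $j$. This bit is frozen in stage $j+1$. If $(j+1,x_{j+1})$ is open, then on this event $M_j=1$ and $F_{j+1}\ge m/2$. By (4),

$$\ell\ge p_{j-1}\gamma_{j+1}m/128=2^{j-3}p_0\gamma_0m/128\ge\ell_0 .$$

If $(j+1,x_{j+1})$ is guarded, repeat this step with $j+1$.

If no open pair is ever found, then $(J,x_J)$ is guarded. With probability at least $1/32$, the route released in stage $J-1$ then has $M_J=1$, and

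$$\ell\ge p_{J-1}\gamma_J/4=2^Jp_0\gamma_0/16\ge\ell_0 .$$

The table alone determines which case occurs, so the probabilities do not multiply across stages. ∎

### D.4 Proof of Lemma B.1

Let $\sigma_h^2(s,a)$ be the variance of $V_{h+1}^*$ under $P_h(\cdot\mid s,a)$. Apply Bernstein's inequality to the first $n$ transitions from each $(h,s,a)$, and take a union bound over these triples, over $s'$ and over $1\le n\le T$. With probability at least $1-\delta/2$, all the empirical kernels satisfy

$$|\hat P(s')-P(s')|\le\sqrt{\frac{2P(s')L}n}+\frac Ln,\qquad |(\hat P-P)V_{h+1}^*|\le\sqrt{\frac{2\sigma_h^2L}n}+\frac{HL}n .\tag{8}$$

Since $\sqrt{2P(s')L/n}\le P(s')/H+HL/(2n)$, every function $f$ with $|f|\le H$ then satisfies

$$|(\hat P-P)f|\le\frac{P|f|}H+\frac\beta{n+1}.\tag{9}$$

This inequality also holds for $n=0$. We use the following coverage bound, proved in §D.5.

**Lemma D.1.** *With probability at least $1-\delta$, the bounds (8) hold and every history-dependent policy satisfies $\mathbb E\sum_h(n_h(s_h,a_h)+\beta)^{-1}\le\rho$.*

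Work on this event. Define

$$\xi_h=(\hat P_h-P_h)\hat V_{h+1},\qquad \Xi_h(s)=\max_\pi\mathbb E_\pi\Big[\sum_{k\ge h}|\xi_k(s_k,a_k)|\ \Big|\ s_h=s\Big],\qquad\Xi_{H+1}=0 .$$

Then $\hat V$ is the optimal value for transitions $P$ and rewards $r+\xi$. Hence $U_h=\hat V_h-V_h^*$ satisfies $|U_h|\le\Xi_h$. Moreover,

$$(\hat g_h-g_h)(s,a)=U_h(s)-P_hU_{h+1}(s,a)-\xi_h(s,a).$$

The terms in $U$ telescope in expectation, giving

$$\Big|\mathbb E\sum_{h\ge\tau}(\hat g_h-g_h)\Big|=\Big|\mathbb E\,U_\tau(s_\tau)-\mathbb E\sum_{h\ge\tau}\xi_h\Big|\le2\,\mathbb E\,\Xi_\tau(s_\tau).\tag{10}$$

To bound $\Xi$, put

$$b_h=2\sqrt{\frac{L\sigma_h^2}{n_h+\beta}}+\frac{2H\beta}{n_h+\beta}.$$

We have $|\xi_h|\le b_h+P_h\Xi_{h+1}/H$. For $n_h<\beta$, this holds because $|\xi_h|\le H\le b_h$. For $n_h\ge\beta$, write $\hat V=V^*+U$, apply (8) to $V^*$ and (9) to $U$, and use $1/n_h\le2/(n_h+\beta)$.

Backward induction and $(1+1/H)^H\le e$ now give

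$$\Xi_h(s)\le e\max_\pi\mathbb E_\pi\Big[\sum_{k\ge h}b_k\ \Big|\ s_h=s\Big].$$

One Markov policy attains this maximum at every $(h,s)$. Let $\mathbb E'$ refer to following the given policy before $\tau$ and this maximizer from $\tau$ on.

Since $0\le P_kV_{k+1}^*(s,a)\le V_k^*(s)\le H$, every continuation from every $(h,s)$ satisfies

$$\mathbb E\sum_{k\ge h}\sigma_k^2\le\mathbb E\sum_{k\ge h}\big((V_k^*)^2-(P_kV_{k+1}^*)^2\big)\le2H\,\mathbb E\sum_{k\ge h}\big(V_k^*-P_kV_{k+1}^*\big)\le2H^2 .$$

Thus $\mathbb E'\sum_{k\ge\tau}\sigma_k^2\le2H^2\,\mathbb P(\tau\le H)$. By Cauchy–Schwarz and Lemma D.1,

$$\mathbb E\,\Xi_\tau(s_\tau)\le e\,\mathbb E'\sum_{k\ge\tau}b_k\le2e\sqrt{2H^2L\rho\,\mathbb P(\tau\le H)}+2eH\beta\rho\le\alpha\sqrt{\mathbb P(\tau\le H)}+\eta .$$

Together with (10), this proves the lemma. ∎

### D.5 Proof of Lemma D.1

Suppose that (8), and hence (9), holds. For $0\le f\le H$, using $H\ge2$, we have

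$$Pf\le\Big(1+\frac2H\Big)\hat Pf+\frac{2\beta}{n+1},\qquad \hat Pf\le\Big(1+\frac1H\Big)Pf+\frac\beta{n+1}.\tag{11}$$

Consider the true MDP with rewards $\beta/(n_h^t+\beta)\le\min\{1,\beta/(n_h^t+1)\}$. Its optimal values are at most $H$. By the first inequality in (11) and backward induction, they are at most $W_h^t$. Counts only increase, so every policy satisfies

$$\mathbb E\sum_h\frac\beta{n_h(s_h,a_h)+\beta}\le\frac1T\sum_{t=1}^TW_1^t(s_1).\tag{12}$$

The second inequality in (11) gives

$$W_h^t(s,a)\le\frac{5\beta}{n_h^t(s,a)+1}+e^{3/H}P_hW_{h+1}^t(s,a).$$

Episode $t$ is greedy for $W^t$. Therefore $W_1^t(s_1)\le5e^3\beta\,\mathbb E_tX_t$, where $\mathbb E_t$ conditions on the earlier episodes and

$$X_t=\sum_h\frac1{n_h^t(s_h^t,a_h^t)+1}\in[0,H].$$

Summing a harmonic series for each $(h,s,a)$ gives $\sum_tX_t\le HSAL$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the variable $\exp\big(\sum_t(\mathbb E_tX_t/2-X_t)/H\big)$ has mean at most one. By Markov's inequality, with probability at least $1-\delta/2$,

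$$\sum_t\mathbb E_tX_t\le2\sum_tX_t+2H\log(2/\delta)\le4HSAL .$$

When this event and (8) both hold, the right side of (12) is at most $\beta\rho$. ∎
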